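# Fourth-Root Approximations for Moment-based Distributionally Robust Optimization with Piecewise Linear Costs and Unrestricted Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment-based distributionally robust optimization (DRO) leads to semidefinite constraints whose order grows with the dimension $m$ of the uncertainty. Splitting the random vector into $P$ blocks shrinks these constraints but can inflate the cost by a factor $\sqrt P$. We ask how accurate a formulation with small cones can be when it must serve all values of $n$ decision variables. We consider unrestricted support and costs that are the maximum of $K$ pieces, each affine in the decision and in the uncertainty, and nonnegative at the nominal mean. By splitting both the random vector and the pieces, we prove that every such problem has a polynomial-size second-order cone approximation with ratio at most $1+3(n+1)^{1/4}$, regardless of $m$ and $K$. This is an existence result. We obtain the same ratio constructively, with semidefinite blocks of order at most $n+2$, from one convex program. The exponent $1/4$ is optimal for polynomial-size second-order cone formulations. In contrast, the worst-case ratio of ordinary vector splitting with blocks of size $r$, in the best basis, is of order $\sqrt{\min\{n,m/r\}}$.

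*Key words:* distributionally robust optimization, moment information, vector splitting, second-order cone programming, extended formulations

## 1. Introduction

Decisions under uncertainty often rest on little more than estimates of a mean and a covariance matrix. Moment-based distributionally robust optimization (DRO), which goes back to Scarf (1958), protects against every distribution consistent with these estimates. For piecewise linear convex costs, Delage and Ye (2010) reformulated it as a semidefinite program (SDP) with one matrix constraint of order $m+1$ per piece. These constraints are a serious obstacle when $m$ is large or when some decisions are integer (Zhang et al. 2018).

Several studies replace them by smaller ones. Cheng et al. (2018) retained only the leading principal components. Cheramin et al. (2022), our starting point, introduced vector splitting, which imposes the covariance bound on each of $P$ blocks of coordinates separately. They proved a ratio of $\sqrt P$ when the pieces are nonnegative at the mean, and showed that their scheme can attain it. Jiang et al. (2023) optimized the retained subspace together with the decision. Their models can be exact but are nonconvex. For general SDPs, second-order cone programming (SOCP) approximations were developed by Ahmadi and Majumdar (2019) and Bertsimas and Cory-Wright (2020). Fawzi (2021) and Song and Parrilo (2021) proved limits on such approximations.

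We seek a conic upper bound on the worst-case expected cost that is accurate at *every* decision. Such a bound keeps its guarantee when constraints or integrality requirements are added. We know of two earlier general guarantees of this kind. One is $\sqrt P$, which becomes $\sqrt m$ if only second-order cones are allowed. The other is $O(\sqrt n)$, obtained by replacing the risk term with an ellipsoidal norm (John 1948). We improve the latter to $O(n^{1/4})$.

All results assume piecewise linear convex costs and support $\mathbb R^m$. The ratios also use the sign condition of Cheramin et al. (2022); without it, our upper bounds hold in an additive form. Our contributions are the following.

1. We introduce *two-sided splitting*, which supplements directional variance constraints with constraints on the correlation between the uncertainty and the active piece. Its error is at most a geometric mean of the true risk and a splitting cost (Theorem 1).
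2. We prove that every instance has a polynomial-size SOCP approximation with ratio at most $1+3(n+1)^{1/4}$ (Theorem 2). We do not know how to find it in polynomial time. The same ratio holds with blocks of order at most $n+2$ for a splitting computed by convex optimization (Theorem 3).
3. We show that ordinary splitting with block size $r$, in the best basis, has worst-case ratio $\Theta(\sqrt{\min\{n,m/r\}})$ (Theorems 3 and 4). Even blocks of size $m/n$ therefore leave it at order $\sqrt n$.
4. We show that no polynomial-size SOCP improves the exponent $1/4$ (Theorem 5). This bound adapts arguments of Fawzi (2021) and Song and Parrilo (2021), and we claim no novelty for its method.

Section 2 presents the approximations and their quality. Section 3 gives the lower bounds, and Section 4 concludes.

**Notation.** We write $[k]=\{1,\dots,k\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$, and $A\bullet B=\operatorname{tr}(A^\top B)$. The probability simplex in $\mathbb R^K$ is $\Delta$. For $p\in\Delta$ and $\varphi\in\mathbb R^K$, let $D_p=\operatorname{diag}(p)$ and $\|\varphi\|_{(p)}=\|D_p^{1/2}\varphi\|$.

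## 2. Moment-based Ambiguity Set

The ambiguity set of Delage and Ye (2010) requires
$$
(\mathbb E\xi-\mu)^\top\Sigma^{-1}(\mathbb E\xi-\mu)\le\gamma_1,\qquad
\mathbb E(\xi-\mu)(\xi-\mu)^\top\preceq\gamma_2\Sigma,
$$
where $\Sigma\succ0$, $\gamma_1\ge0$ and $\gamma_2\ge1$. Substitute $\xi=\mu+\sqrt{\gamma_2}\,\Sigma^{1/2}\zeta$ and put $\beta=\min\{1,\sqrt{\gamma_1/\gamma_2}\}$. The DRO problem becomes $\min_{x\in\mathcal X}Z(x)$, where
$$
Z(x)=\sup_{\mathbb P\in\mathcal D}\mathbb E_{\mathbb P}f(x,\zeta),\qquad
\mathcal D=\{\mathbb P:\ \|\mathbb E\zeta\|\le\beta,\ \mathbb E\zeta\zeta^\top\preceq I_m\}.
$$
The set $\mathcal X\subseteq\mathbb R^n$ need not be convex. The following assumption is in force throughout.

**Assumption 1.** *The support is $\mathbb R^m$, and $f(x,\zeta)=\max_{k\in[K]}\{b_k(x)+y_k(x)^\top\zeta\}$ with $b_k$ and $y_k$ affine in $x$.*

Let $\underline b(x)=\min_kb_k(x)$. The sign condition of Cheramin et al. (2022) is $\underline b(x)\ge0$. Let $A(x)\in\mathbb R^{K\times m}$ have rows $(y_k(x)-y_1(x))^\top$. Fix a linear space $\mathcal L$ that contains all the matrices $A(x)$ and has dimension $1\le d\le n+1$.

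For a matrix $A$ with rows $a_k^\top$, we measure risk by
$$
\rho(A)=\min\{\sqrt{\operatorname{tr}Q}:\ a_ka_k^\top\preceq Q,\ \forall k\in[K]\}.\tag{1}
$$

**Lemma 1.** *(i) Let $Q$ be feasible in (1), with orthonormal eigenbasis $u_1,\dots,u_m$. For every $p\in\Delta$,*
$$
\|D_p^{1/2}A\|_*\le\sum_{i=1}^m\|Au_i\|_{(p)}\le\sqrt{\operatorname{tr}Q}.
$$
*(ii) The function $\rho$ is a norm, and $\rho(A)=\max\{\mathbb E\max_ka_k^\top\zeta:\ \mathbb E\zeta\zeta^\top\preceq I_m\}$.*

*(iii) For every $x$, we have $\rho(A(x))\le2(Z(x)-\underline b(x))$.*

*Proof.* See Appendix A.1. □

### 2.1. Upper Bound

A *two-sided splitting* is a list of pairs $(u_i,\Phi_i)$, $i\in[T]$. The $u_i$ are unit vectors that span $\mathbb R^m$. Each $\Phi_i\in\mathbb R^{K\times r_i}$ has full column rank, and $r_i=0$ is allowed. Writing $\phi_{ik}^\top$ for row $k$ of $\Phi_i$, define
$$
\begin{aligned}
\widehat Z(x)=\min\ & s+\beta\|q\|+\sum_{i=1}^T\Big(\lambda_i+\sum_{l=1}^mt_{il}\Big)\\
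\text{s.t. }& y_k(x)=q+\sum_{i=1}^T(c_{ik}u_i+H_i\phi_{ik}),&&\forall k,\\
& s\ge b_k(x)+\sum_{i=1}^T(e_{ik}+\phi_{ik}^\top\Lambda_i\phi_{ik}),&&\forall k,\\
&\begin{bmatrix}\lambda_i&c_{ik}/2\\c_{ik}/2&e_{ik}\end{bmatrix}\succeq0,\quad
\begin{bmatrix}\Lambda_i&h_{il}/2\\h_{il}^\top/2&t_{il}\end{bmatrix}\succeq0,&&\forall i,k,l.
\end{aligned}\tag{2}
$$
The variables are $q\in\mathbb R^m$, the scalars $s,\lambda_i,t_{il},c_{ik},e_{ik}$, symmetric matrices $\Lambda_i$ of order $r_i$, and matrices $H_i\in\mathbb R^{m\times r_i}$ with rows $h_{il}^\top$.

The constraints are jointly conic in $x$ and these variables. There are $TK$ blocks of order 2 and, for each $i$, $m$ blocks of order $r_i+1$. If all $r_i\le1$, then (2) is an SOCP. If all $r_i=0$ and the $u_i$ form an orthonormal basis, it is the vector splitting of Cheramin et al. (2022) with $P=m$.

**Proposition 1.** *We have $Z(x)\le\widehat Z(x)$. Moreover, with $w\in\mathbb R^{K\times m}$ having rows $w_k^\top$,*
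$$
\begin{aligned}
\widehat Z(x)=\max_{p\in\Delta,\,w}\ &\sum_k\big(p_kb_k(x)+w_k^\top y_k(x)\big)\\
\text{s.t. }&\Big\|\sum_kw_k\Big\|\le\beta,\\
&\sum_k(u_i^\top w_k)^2/p_k\le1,&&\forall i,\\
&\|w^\top\varphi\|\le\|\varphi\|_{(p)},&&\forall\varphi\in\operatorname{range}\Phi_i,\ \forall i.
\end{aligned}\tag{3}
$$
*If $p_k=0$, then $w_k=0$ is required and the corresponding fractions are omitted.*

*Proof.* See Appendix A.2. □

To interpret (3), let $\kappa$ be the index of the active piece, $p_k=\mathbb P(\kappa=k)$, and $w_k=\mathbb E[\zeta\,1_{\kappa=k}]$. The second constraint follows from $\mathbb E(u_i^\top\zeta)^2\le1$, and it is the kind of information that ordinary splitting keeps. The third says that $\|\mathbb E[\varphi_\kappa\zeta]\|^2\le\mathbb E\varphi_\kappa^2$. It controls all directions of $\zeta$ at once, for selected functions of the active piece.

### 2.2. Upper Bound Quality

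Define the *splitting cost* of a matrix by
$$
\nu(A)=\inf\Big\{\max_{p\in\Delta}\sum_{i=1}^T\|\varphi_i\|_{(p)}:\ A=\sum_{i=1}^T\varphi_iu_i^\top,\ \varphi_i\in\operatorname{range}\Phi_i\Big\}.
$$
It is a seminorm on the subspace where it is finite. Either family of constraints in (3) alone would bound the error by a multiple of $\nu$. Together they give a geometric mean.

**Theorem 1.** *Under Assumption 1, every two-sided splitting satisfies*
$$
0\le\widehat Z(x)-Z(x)\le\sqrt{2\,\rho(A(x))\,\nu(A(x))},\qquad\forall x.
$$

*Proof.* Write $A=A(x)$. We may assume $\nu(A)<\infty$. Let $(p,w)$ be feasible in (3).

First, we remove the mean. Put $\bar w=\sum_kw_k$ and $w^\circ=w-p\bar w^\top$. The rows of $w^\circ$ sum to zero, so the objective of (3) equals
$$
\sum_kp_k\big(b_k(x)+y_k(x)^\top\bar w\big)+w^\circ\bullet A\ \le\ Z(x)+w^\circ\bullet A.\tag{4}
$$
The inequality holds because the point mass at $\bar w$ belongs to $\mathcal D$.

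Let $W=D_p^{-1/2}w^\circ$, with zero rows where $p_k=0$. Then $w^\circ\bullet A=W\bullet D_p^{1/2}A$. For $\varphi\in\operatorname{range}\Phi_i$, the constraints of (3) give
$$
\begin{aligned}
\|Wu_i\|^2&=\sum_k(u_i^\top w_k)^2/p_k-(u_i^\top\bar w)^2\le1,\\
\|W^\top D_p^{1/2}\varphi\|&=\|w^\top\varphi-(p^\top\varphi)\bar w\|\le2\|\varphi\|_{(p)}.
\end{aligned}\tag{5}
$$

Next, we isolate the large singular values of $W$. Take a singular value decomposition $W=\sum_j\sigma_jg_jv_j^\top$ with $\sigma_j>0$. For $\tau>0$, set
$$
W_\tau=\sum_j\min\{\sigma_j,\tau\}\,g_jv_j^\top,\qquad
M=\sum_j\frac{(\sigma_j-\tau)_+}{\sigma_j^2}\,v_jg_j^\top.
$$
Since $\sigma-\tau\le\sigma^2/(4\tau)$, we have
$$
W=W_\tau+WMW,\qquad\|W_\tau\|\le\tau,\qquad\|M\|\le\frac1{4\tau}.\tag{6}
$$
The remainder contains $W$ twice, so both inequalities in (5) apply to it. For any representation $A=\sum_i\varphi_iu_i^\top$ allowed in the definition of $\nu$,
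$$
WMW\bullet D_p^{1/2}A=\sum_i\big(W^\top D_p^{1/2}\varphi_i\big)^\top M\,(Wu_i)\le\frac1{2\tau}\sum_i\|\varphi_i\|_{(p)}.
$$

Finally, Lemma 1(i) gives $W_\tau\bullet D_p^{1/2}A\le\tau\|D_p^{1/2}A\|_*\le\tau\rho(A)$. Hence
$$
w^\circ\bullet A\le\inf_{\tau>0}\Big\{\tau\rho(A)+\frac{\nu(A)}{2\tau}\Big\}=\sqrt{2\rho(A)\nu(A)}.
$$
Combine this with (4) and Proposition 1. □

It remains to find small splittings with $\nu\le\sqrt d\,\rho$ on $\mathcal L$. We give two constructions.

#### 2.2.1. SOCP based Upper Bound

**Theorem 2.** *Under Assumption 1, there is a two-sided splitting with $T\le md(d+1)/2$ and all $r_i\le1$ such that the SOCP (2) satisfies*
$$
Z(x)\le\widehat Z(x)\le Z(x)+2\sqrt2\,d^{1/4}\big(Z(x)-\underline b(x)\big),\qquad\forall x\in\mathcal X.\tag{7}
$$
*In particular, $\widehat Z(x)\le\big(1+3(n+1)^{1/4}\big)Z(x)$ whenever $\underline b(x)\ge0$.*

*Proof.* Apply the theorem of John (1948) to the minimum-volume ellipsoid containing the unit ball of $(\mathcal L,\rho)$. It provides an inner product on $\mathcal L$ whose norm satisfies $|A|\le\rho(A)$. It also provides at most $d(d+1)/2$ matrices $A_j\in\mathcal L$ with $|A_j|=\rho(A_j)=1$, and weights $\omega_j>0$, such that
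$$
\sum_j\omega_j=d,\qquad A=\sum_j\omega_j\langle A,A_j\rangle A_j,\quad\forall A\in\mathcal L.
$$
Put $\theta_j=\omega_j\langle A,A_j\rangle$. Since $\sum_j\omega_j\langle A,A_j\rangle^2=|A|^2$, the Cauchy–Schwarz inequality yields
$$
A=\sum_j\theta_jA_j,\qquad\sum_j|\theta_j|\le\sqrt d\,\rho(A).\tag{8}
$$

For each $j$, let $u_{j1},\dots,u_{jm}$ be an orthonormal eigenbasis of an optimal matrix in (1) for $A_j$. Take the splitting with pairs $(u_{ji},A_ju_{ji})$, omitting the second component when it is zero. Then $A_j=\sum_i(A_ju_{ji})u_{ji}^\top$, and Lemma 1(i) gives $\nu(A_j)\le1$. By (8), $\nu(A)\le\sqrt d\,\rho(A)$ on $\mathcal L$. Theorem 1 and Lemma 1(iii) now give (7). □

If $x^*$ minimizes $Z$ over $\mathcal X$ and $\underline b(x^*)\ge0$, then any minimizer $\hat x$ of $\widehat Z$ over $\mathcal X$ satisfies
$$
Z(\hat x)\le\widehat Z(\hat x)\le\widehat Z(x^*)\le\big(1+3(n+1)^{1/4}\big)Z(x^*).
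$$

The argument also applies to the nuclear norm. The resulting formulation resembles the row-plus-column decomposition of Lust-Piquard and Pisier (1991).

**Corollary 1.** *For every $d$-dimensional space $\mathcal L$ of $K\times m$ matrices, there are $T\le\min\{K,m\}\,d(d+1)/2$ pairs of unit vectors $v_i\in\mathbb R^K$, $u_i\in\mathbb R^m$ such that, for all $A\in\mathcal L$,*
$$
\|A\|_*\le\min\Big\{\sum_i(\|c_i\|+\|h_i\|):\ A=\sum_i(c_iu_i^\top+v_ih_i^\top)\Big\}\le d^{1/4}\|A\|_*.
$$

*Proof.* The left inequality is the triangle inequality. Obtain (8) with $\|\cdot\|_*$ in place of $\rho$, and take all singular vector pairs of the matrices $A_j$. By duality, the minimum equals the maximum of $W\bullet A$ subject to $\|Wu_i\|\le1$ and $\|W^\top v_i\|\le1$. For such $W$, (6) gives $|WMW\bullet A_j|\le1/(4\tau)$. Thus $W\bullet A\le(\tau+\sqrt d/(4\tau))\|A\|_*$. Take $\tau=d^{1/4}/2$. □

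#### 2.2.2. Small-Block SDP based Upper Bound

We know no polynomial-time method for finding the matrices $A_j$ above. Blocks of order $d+1$ allow us to avoid them. Choose coordinates $z\in\mathbb R^d$ on $\mathcal L$, so that the rows of $A\in\mathcal L$ are given by $a_k=B_kz$ with $B_k\in\mathbb R^{m\times d}$. Consider the convex program
$$
\max_{S\succ0,\,Q}\ \big\{\log\det S:\ B_kSB_k^\top\preceq Q\ \ \forall k,\ \ \operatorname{tr}Q\le1\big\}.\tag{9}
$$
It combines John's ellipsoid with the change of density of Lewis (1978). Matrix versions of the latter appear in Tomczak-Jaegermann (1980) and Naor et al. (2017).

**Theorem 3.** *Under Assumption 1, let $u_1,\dots,u_m$ be an orthonormal eigenbasis of an optimal $Q$ in (9).*

*(i) Let the columns of $\Phi_i$ be a basis of $\{Au_i:A\in\mathcal L\}$. Then (2) has $mK+m^2$ blocks of order at most $d+1$, and (7) holds.*

*(ii) With all $r_i=0$, that is, with ordinary splitting in this basis, $\widehat Z(x)\le Z(x)+2\sqrt d\,(Z(x)-\underline b(x))$ for all $x\in\mathcal X$.*

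*Proof.* Problem (9) is strictly feasible. Its feasible set is bounded because $\sum_kB_k^\top B_k\succ0$, so an optimum $(S,Q)$ exists. The optimality conditions provide multipliers $C_k\succeq0$ and $\lambda\ge0$ with
$$
S^{-1}=\sum_kB_k^\top C_kB_k,\qquad\sum_kC_k=\lambda I_m.
$$
By complementary slackness,
$$
d=\sum_kC_k\bullet B_kSB_k^\top=\sum_kC_k\bullet Q=\lambda\operatorname{tr}Q=\lambda.
$$
Let $A\in\mathcal L$ have coordinates $z$, and let $Q_A$ be optimal in (1). Then
$$
z^\top S^{-1}z=\sum_ka_k^\top C_ka_k\le\sum_kC_k\bullet Q_A=d\,\rho(A)^2.
$$
Since $zz^\top\preceq(z^\top S^{-1}z)S$, we obtain $a_ka_k^\top\preceq d\rho(A)^2Q$ for all $k$. Lemma 1(i) therefore gives
$$
\sum_i\|Au_i\|_{(p)}\le\sqrt d\,\rho(A),\qquad\forall p\in\Delta,\ A\in\mathcal L.\tag{10}
$$

For (i), the representation $A=\sum_i(Au_i)u_i^\top$ shows that $\nu(A)\le\sqrt d\,\rho(A)$. Apply Theorem 1 and Lemma 1(iii).

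For (ii), the first inequality in (5) gives
$$
w^\circ\bullet A=\sum_i(D_p^{1/2}Au_i)^\top Wu_i\le\sum_i\|Au_i\|_{(p)}.
$$
Apply (4), (10) and Lemma 1(iii). □

**Remark 1.** Interior-point methods solve (9) in polynomially many iterations (Vandenberghe et al. 1998), and constant accuracy suffices. Suppose $(S',Q')$ is feasible and within $1/6$ of the optimal value, and let $\eta_j$ be the eigenvalues of $S^{-1}S'$. Optimality of $S$ gives $\sum_j\eta_j\le d$, so $\sum_j(\eta_j-1-\ln\eta_j)\le1/6$. Every term is nonnegative, so every $\eta_j\ge1/2$ and $S'\succeq S/2$. Using $Q'$ therefore replaces $d$ by $2d$ in the error bounds.

## 3. Limits of Approximation

All instances in this section have $b_k\equiv0$, and their slopes occur in opposite pairs. By Lemma 1(ii) and symmetrization, the worst-case expectation of $\|G\zeta\|_\infty$ over $\mathcal D$ equals $\rho(G)$ for every matrix $G$ and every $\beta$.

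### 3.1. Vector Splitting

Let $V=[V_1,\dots,V_P]$ be an orthogonal matrix, partitioned into blocks of at most $r$ columns. Vector splitting in this basis gives
$$
Z_V(x)=\sup\{\mathbb Ef(x,\zeta):\ \|\mathbb E\zeta\|\le\beta,\ V_i^\top\mathbb E[\zeta\zeta^\top]V_i\preceq I\ \ \forall i\}.
$$
Under the sign condition, the bound $\sqrt P$ of Cheramin et al. (2022) and Theorem 3(ii) show that a suitable $V$ has ratio $O(\sqrt{\min\{n,m/r\}})$. This order cannot be improved.

**Theorem 4.** *Let $1\le r\le m$, $n\ge1$ and $J=\min\{n,\lfloor m/r\rfloor\}$. There is an instance satisfying Assumption 1, with $\mathcal X=[0,1]^n$, $K\le402m$ and $b_k\equiv0$, such that every $V$ with blocks of size at most $r$ has*
$$
Z_V(x)\ge\frac{\sqrt J}{350}\,Z(x)>0\quad\text{for some }x\in\mathcal X.
$$

*Proof.* See Appendix B.1. □

Using many non-orthogonal directions $u_i$ does not remove the need for the matrices $\Phi_i$ either.

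**Example 1.** Let $m=n$ and $f(x,\zeta)=|x^\top\zeta|$, and take any splitting with all $r_i=0$. A union bound on the sphere gives a unit vector $x$ with $\eta:=\max_i|u_i^\top x|=O(\sqrt{\log(2T)/n})$. The point $p=(1/2,1/2)$, $w_1=-w_2=x/(2\eta)$ is feasible in (3). Hence $\widehat Z(x)=\Omega(\sqrt{n/\log(2T)})$, whereas $Z(x)=1$.

### 3.2. Arbitrary SOCP Formulations

Say that $F:\mathcal X\to\mathbb R$ has an *SOCP formulation of size $N$* if its epigraph is an affine image of an affine section of a product of $N$ cones of $2\times2$ positive semidefinite (PSD) matrices. Every linear or second-order cone formulation of polynomial size has this form with polynomial $N$.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $n=m^2$, $\mathcal X=[-1,1]^{m\times m}$ and $f(X,\zeta)=\|X\zeta\|_\infty$, so that $K=2m$. If $F$ has an SOCP formulation of size $N$ and $Z\le F\le\alpha Z$ on $\mathcal X$, then*
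$$
\alpha\ge\frac{c\,n^{1/4}}{\log^{3/2}(2N)}.
$$

*Proof.* See Appendix B.2. □

## 4. Conclusions

Consider moment-based DRO with unrestricted support and piecewise linear convex costs whose pieces are nonnegative at the mean. As a function of the number $n$ of decision variables, the best ratio achievable by polynomial-size SOCP formulations is $n^{1/4}$, up to logarithmic factors. Ordinary vector splitting cannot reach it, while two-sided splitting does.

These results concern the order of the cones. Our formulations can have more variables than the exact SDP, and we report no running times. Two questions remain open: whether the SOCP of Theorem 2 can be constructed in polynomial time, and whether the guarantee extends to bounded supports or Wasserstein constraints. The truncation in (6) need not preserve either kind of constraint.

## References

Ahmadi, A. A. and Majumdar, A. (2019). DSOS and SDSOS optimization: More tractable alternatives to sum of squares and semidefinite optimization. *SIAM J. Appl. Algebra Geom.*, 3(2):193–230.

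Bertsimas, D. and Cory-Wright, R. (2020). On polyhedral and second-order cone decompositions of semidefinite optimization problems. *Oper. Res. Lett.*, 48(1):78–85.

Cheng, J., Chen, R. L.-Y., Najm, H. N., Pinar, A., Safta, C., and Watson, J.-P. (2018). Distributionally robust optimization with principal component analysis. *SIAM J. Optim.*, 28(2):1817–1841.

Cheramin, M., Cheng, J., Jiang, R., and Pan, K. (2022). Computationally efficient approximations for distributionally robust optimization under moment and Wasserstein ambiguity. *INFORMS J. Comput.*, 34(3):1768–1794.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. North-Holland.

Delage, E. and Ye, Y. (2010). Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Oper. Res.*, 58(3):595–612.

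Fawzi, H. (2021). On polyhedral approximations of the positive semidefinite cone. *Math. Oper. Res.*, 46(4):1479–1489.

Gouveia, J., Parrilo, P. A., and Thomas, R. R. (2013). Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38(2):248–264.

Jiang, S., Cheng, J., Pan, K., and Shen, Z.-J. M. (2023). Optimized dimensionality reduction for moment-based distributionally robust optimization. *arXiv:2305.03996*.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR Izv.*, 11(2):317–333.

Klartag, B. and Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. In *Proc. 43rd ACM STOC*, pages 31–40.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.*, 63:207–212.

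Lust-Piquard, F. and Pisier, G. (1991). Non commutative Khintchine and Paley inequalities. *Ark. Mat.*, 29:241–260.

Naor, A., Pisier, G., and Schechtman, G. (2017). Impossibility of dimension reduction in the nuclear norm. *arXiv:1710.08896*.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press.

Song, D. and Parrilo, P. A. (2021). On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. *arXiv:2105.02080*.

Tomczak-Jaegermann, N. (1980). Finite-dimensional subspaces of uniformly convex and uniformly smooth Banach lattices and trace classes $S_p$. *Studia Math.*, 66:261–281.

Vandenberghe, L., Boyd, S., and Wu, S.-P. (1998). Determinant maximization with linear matrix inequality constraints. *SIAM J. Matrix Anal. Appl.*, 19(2):499–533.

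Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, Y., Shen, S., and Erdogan, S. A. (2018). Solving 0–1 semidefinite programs for distributionally robust allocation of surgery blocks. *Optim. Lett.*, 12(7):1503–1521.

## Appendix A: Supplement to Section 2

### A.1. Proof of Lemma 1

(i) The first inequality follows from $D_p^{1/2}A=\sum_i(D_p^{1/2}Au_i)u_i^\top$. For the second, write $a_k=Q^{1/2}g_k$ with $\|g_k\|\le1$, and let $q_i$ be the eigenvalue of $Q$ at $u_i$. By the Cauchy–Schwarz inequality,
$$
\sum_i\|Au_i\|_{(p)}=\sum_i\sqrt{q_i}\Big(\sum_kp_k(g_k^\top u_i)^2\Big)^{1/2}\le\sqrt{\operatorname{tr}Q}\Big(\sum_kp_k\|g_k\|^2\Big)^{1/2}\le\sqrt{\operatorname{tr}Q}.
$$

(ii) If $Q$ is feasible and $\mathbb E\zeta\zeta^\top\preceq I_m$, then $\mathbb E\max_k|a_k^\top\zeta|\le\mathbb E\sqrt{\zeta^\top Q\zeta}\le\sqrt{\operatorname{tr}Q}$.

Conversely, let $A\ne0$ and $\rho=\rho(A)$. The SDP for $\rho^2$ and its dual are strictly feasible. Hence there are $C_k\succeq0$ with $\sum_kC_k=I_m$ and $\sum_ka_k^\top C_ka_k=\rho^2$. Put $p_k=a_k^\top C_ka_k/\rho^2$. For $p_k>0$, let $\zeta=C_ka_k/(\rho p_k)$ with probability $p_k$. At this point $a_k^\top\zeta=\rho$, and
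$$
\mathbb E\zeta\zeta^\top=\sum_{k:\,p_k>0}\frac{C_ka_ka_k^\top C_k}{a_k^\top C_ka_k}\preceq\sum_kC_k=I_m.
$$
This proves the formula, which shows that $\rho$ is sublinear. By (1), $\rho$ is also even and vanishes only at zero.

(iii) Let $\zeta$ attain the maximum in (ii) for $A(x)$, and let $\varepsilon$ be an independent uniform sign. The law of $\varepsilon\zeta$ belongs to $\mathcal D$, and
$$
f(x,\varepsilon\zeta)\ge\underline b(x)+\varepsilon\,y_1(x)^\top\zeta+\max_k\varepsilon\,a_k^\top\zeta.
$$
The middle term has mean zero. The last term is nonnegative because $a_1=0$, and it has conditional mean $\rho(A(x))$ given $\varepsilon=1$. Thus $Z(x)\ge\underline b(x)+\rho(A(x))/2$. □

### A.2. Proof of Proposition 1

Take a feasible point of (2), and let $\Lambda_i^+$ denote the pseudoinverse. The PSD constraints imply, for all $\zeta$,
$$
c_{ik}u_i^\top\zeta\le e_{ik}+\lambda_i(u_i^\top\zeta)^2,\qquad
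\zeta^\top H_i\phi_{ik}\le\phi_{ik}^\top\Lambda_i\phi_{ik}+\tfrac14\zeta^\top H_i\Lambda_i^+H_i^\top\zeta.
$$
They also imply $\frac14\operatorname{tr}(H_i\Lambda_i^+H_i^\top)\le\sum_lt_{il}$. Therefore
$$
f(x,\zeta)\le s+q^\top\zeta+\zeta^\top\sum_i\big(\lambda_iu_iu_i^\top+\tfrac14H_i\Lambda_i^+H_i^\top\big)\zeta.
$$
Taking expectations under any law in $\mathcal D$ gives $Z(x)\le\widehat Z(x)$.

Next, assign multipliers $w_k$ and $p_k$ to the first two groups of constraints in (2), and let $w^{(l)}$ be column $l$ of $w$. The conic dual has the objective of (3), the constraints $p\in\Delta$ and $\|\sum_kw_k\|\le\beta$, and
$$
\begin{bmatrix}\pi_{ik}&u_i^\top w_k\\u_i^\top w_k&p_k\end{bmatrix}\succeq0,\quad\sum_k\pi_{ik}=1,\qquad
\begin{bmatrix}R_{il}&\Phi_i^\top w^{(l)}\\w^{(l)\top}\Phi_i&1\end{bmatrix}\succeq0,\quad\sum_lR_{il}=\Phi_i^\top D_p\Phi_i.
$$
Eliminating $\pi$ and $R$ by Schur complements gives $\sum_k(u_i^\top w_k)^2/p_k\le1$ and $\Phi_i^\top ww^\top\Phi_i\preceq\Phi_i^\top D_p\Phi_i$. These are the constraints of (3). Since the $u_i$ span $\mathbb R^m$, the feasible set is compact, and $p_k=0$ forces $w_k=0$.

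The point with $p$ uniform, $w=0$, $\pi_{ik}=1/K$ and $R_{il}=\Phi_i^\top D_p\Phi_i/m$ satisfies every nonlinear constraint strictly. (When $\beta=0$, the mean constraint is linear.) Strong duality follows, and the minimum in (2) is attained. □

## Appendix B: Supplement to Section 3

### B.1. Proof of Theorem 4

The construction is a matrix analogue of the random subspaces of Kashin (1977). Let $\ell=\lceil200m/J\rceil$, so that $200r\le\ell\le201m/J$. Let $G_1,\dots,G_J$ be independent $\ell\times m$ standard Gaussian matrices, and stack them into $G$. We claim that, with positive probability,
$$
\|G\|\le3\sqrt{J\ell}\qquad\text{and}\qquad\Psi(U):=\sum_{j=1}^J\|G_jU\|_*\ge\frac{Js\sqrt\ell}{8}\tag{11}
$$
for every $s\le r$ and every $m\times s$ matrix $U$ with orthonormal columns.

We use Gaussian concentration together with the following fact (Davidson and Szarek 2001). For an $a\times b$ standard Gaussian matrix with $a\ge b$, the expected smallest singular value is at least $\sqrt a-\sqrt b$, and the expected largest is at most $\sqrt a+\sqrt b$.

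The bound on $\|G\|$ thus fails with probability at most $e^{-J\ell/2}\le e^{-100}$. For fixed $U$, we have $\mathbb E\Psi(U)\ge Js\sqrt\ell/2$, and $\Psi(U)$ is $\sqrt{Js}$-Lipschitz in $G$ for the Frobenius norm. Hence
$$
\mathbb P\big(\Psi(U)<Js\sqrt\ell/4\big)\le e^{-Js\ell/32}\le e^{-6.25ms}.
$$
The matrices $U$ have a $(\sqrt s/24)$-net in the Frobenius norm with at most $49^{ms}$ elements. A union bound over these nets has total failure probability at most $\sum_{s\ge1}e^{-2.3ms}<1/8$. If $U'$ is a net point nearest to $U$ and $\|G\|\le3\sqrt{J\ell}$, then
$$
|\Psi(U)-\Psi(U')|\le\sqrt{Js}\,\|G\|\,\|U-U'\|_F\le Js\sqrt\ell/8.
$$
This proves the claim.

Fix nonzero matrices $G_j$ satisfying (11), and let $f(x,\zeta)=\max_{j\in[J]}\|x_jG_j\zeta\|_\infty$. It has $K=2J\ell\le402m$ pieces. At the coordinate vectors $e_j$, taking $Q=G_j^\top G_j$ in (1) gives
$$
\sum_{j=1}^JZ(e_j)\le\sum_j\|G_j\|_F\le\sqrt{Jm}\,\|G\|\le3J\sqrt{m\ell}.
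$$

Now fix $V$ and $j$. For each block, choose $O_i$ with $\|O_i\|\le1$ and $O_i\bullet G_jV_i=\|G_jV_i\|_*$. Let $g$ be a uniformly random signed coordinate vector in $\mathbb R^\ell$, and put $\zeta=\sqrt\ell\sum_iV_iO_i^\top g$. Then $\mathbb E\zeta=0$ and $V_i^\top\mathbb E[\zeta\zeta^\top]V_i=O_i^\top O_i\preceq I$. Therefore
$$
Z_V(e_j)\ge\mathbb E\,g^\top G_j\zeta=\frac1{\sqrt\ell}\sum_i\|G_jV_i\|_*.
$$
Summing over $j$ and applying (11) to each block gives $\sum_jZ_V(e_j)\ge Jm/8$. For some $j$, it follows that
$$
\frac{Z_V(e_j)}{Z(e_j)}\ge\frac{\sqrt{m/\ell}}{24}\ge\frac{\sqrt J}{350}.\qquad\square
$$

### B.2. Proof of Theorem 5

We follow the method of Fawzi (2021) and Song and Parrilo (2021), which builds on Klartag and Regev (2011). Two standard facts are needed.

- *Factorization* (Gouveia et al. 2013). Suppose $\mathcal C$ is an affine image of an affine section of a product of $N$ PSD cones of order 2. Then $h(X)=\sum_{j=1}^{N+1}E_j(X)\bullet H_j(h)$ for all $X\in\mathcal C$ and all affine functions $h$ that are nonnegative on $\mathcal C$, with PSD factors of order at most 2. This is conic duality on the smallest face containing the section; the extra block holds a nonnegative constant.
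- *Hypercontractivity* (O'Donnell 2014, Chapter 9). For a real function $h$ of independent uniform signs and $0<\eta\le1$, its degree-$t$ Fourier part satisfies $\|h^{=t}\|_{L_2}\le\eta^{-t/2}\|h\|_{L_{1+\eta}}$.

Let $\varepsilon,\delta\in\{\pm1\}^m$ and $G\in\{\pm1\}^{m\times m}$ be independent and uniform. For an absolute constant $C$, the event $\mathcal G=\{\|G\|\le C\sqrt m\}$ has probability at least $1/2$ (Vershynin 2018, Section 4.4).

Let $\mathcal C=\{X\in\mathcal X:F(X)\le\alpha\sqrt m\}$. It contains every $\varepsilon\delta^\top$, since $Z(\varepsilon\delta^\top)=\sqrt m$. Lemma 1(i) with uniform $p$ gives $\|X\|_*\le\sqrt m\,Z(X)$. Hence $G\bullet X\le C\alpha m^{3/2}$ for $X\in\mathcal C$ and $G\in\mathcal G$. Factorization yields
$$
R:=1_{\mathcal G}\Big(1-\frac{\varepsilon^\top G\delta}{C\alpha m^{3/2}}\Big)=\sum_{j=1}^{N+1}E_j(\varepsilon,\delta)\bullet H_j(G),
$$
where $H_j=0$ outside $\mathcal G$. We have $0\le R\le2$ and $\mathbb E_{\varepsilon,\delta}R\le1$. Since $\mathbb E_{\varepsilon,\delta}(\varepsilon^\top G\delta)^2=m^2$, we also have
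$$
\big|\mathbb E[R\,\varepsilon^\top G\delta]\big|\ge\frac{\sqrt m}{2C\alpha}.\tag{12}
$$

Restrict each pair of factors to the range of $\mathbb EE_j$ and change basis so that $\mathbb EE_j=I$ and $\mathbb EH_j$ is diagonal, with entries $g_{ja}$. Averaging over $(\varepsilon,\delta)$ gives $\sum_j\operatorname{tr}H_j\le1$. Averaging over $G$ gives $\sum_ag_{ja}(E_j)_{aa}\le2$.

Consider a pair of entries $e=(E_j)_{ab}$ and $h=(H_j)_{ab}$, and put $\gamma=\sqrt{g_{ja}g_{jb}}$. If $\gamma=0$, then $h=0$. Otherwise, positive semidefiniteness gives
$$
\|e\|_{L_1}\le1,\qquad\|e\|_{L_\infty}\le2/\gamma,\qquad\|h\|_{L_1}\le\gamma,\qquad\|h\|_{L_\infty}\le1.
$$
There are at most $N'=4(N+1)$ such pairs, and their values of $\gamma$ sum to at most $2\sum_{j,a}g_{ja}\le2$.

Set $\eta=1/\ln N'$ and $\theta=\eta/(1+\eta)<1/2$. The Cauchy–Schwarz inequality, hypercontractivity, and interpolation between $L_1$ and $L_\infty$ give
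$$
\big|\mathbb E[eh\,\varepsilon^\top G\delta]\big|
=\Big|\sum_{s,t}\mathbb E[e\,\varepsilon_s\delta_t]\,\mathbb E[h\,G_{st}]\Big|
\le\|e^{=2}\|_{L_2}\|h^{=1}\|_{L_2}\le2\eta^{-3/2}\gamma^{1-2\theta}.
$$
By Hölder's inequality, the values $\gamma^{1-2\theta}$ sum to at most $2(N')^{2\theta}\le2\exp(2)$. The left side of (12) is therefore at most $30\ln^{3/2}N'$. Since $\sqrt m=n^{1/4}$, the theorem follows. □
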